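# Reinforcement Learning for Hierarchical Reasoning Rewards on Unseen Prompts: Minimax-Optimal Rates with Arbitrary Model Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning (RL) post-training is meant to produce a model that solves new problems. Nishikawa and Suzuki showed that on-policy exploration is efficient for hierarchical rewards, but their learner searches each of finitely many unrelated prompts separately. We determine what generalization costs. Prompts need never repeat, each round yields one noisy terminal reward, and the reward lies in an arbitrary class of log-cardinality $D$. When step $h$ has weight $h^{-\gamma}$ and the KL regularization has strength $\rho$, the minimax regret after $n$ rounds is of order
$$\min\Bigl\{(D/n)^{\frac{\gamma-1}{2\gamma}},\ \ D\,n^{-1}\rho^{-1-1/\gamma}\Bigr\},$$
with no logarithmic gap and no coverage or eluder-dimension factor. The first rate is attained by sampling from the Gibbs policy of the current critic at a random temperature, even when a prompt has many solutions. For unique solutions it is also attained with no reward model, from a policy class alone. The second rate is attained, for unique solutions, by adding prefix resets. Without resets, the same actor–critic can need exponentially many queries.

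## 1 Introduction

RL post-training generates responses from the current model, scores them, and updates the model. A central theoretical question is when this loop can teach solutions that the initial model essentially never generates.

Nishikawa and Suzuki (2026), abbreviated NS below, identified a reward structure under which it can. Each step of a solution earns credit only after the preceding steps are correct, and step $h$ has weight of order $h^{-\gamma}$. For $M$ prompts and weak regularization they proved the lower bound $(n/M)^{-(\gamma-1)/(2\gamma+1)}$. Their Transformer actor–critic matches it, up to logarithms, for fixed $M$. However, their prompts are unrelated, and each is queried many times. Their algorithm also relies on a depth curriculum, an update mask and a special rule for querying prefixes. This leaves open the question that separates training from search: *can on-policy RL learn to solve prompts that it has never seen, and how many rewards does this take?*

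Learning the levels one after another would pay for the complexity $D$ of the model at every level, for a total of $DH^{2\gamma+1}$ queries to reach depth $H$. We show that the true cost is $DH^{2\gamma}$. Each bit of the model costs as much as resolving one step at depth $H$, and the number of steps costs nothing more. The reason is that a bad critic can always be refuted locally. Where it predicts progress that does not exist, its own samples reveal this. Where it misses progress, its Gibbs policy at a suitable temperature puts constant mass on its errors.

**Contributions.**

1. **Minimax rates on unseen prompts.** We determine the minimax regret up to constants in both regimes of $\rho$, with no band between them (Theorems 1 and 4). The reward model contains that of NS.
2. **Plain on-policy sampling is optimal.** Under weak regularization, the optimal rate needs only Gibbs sampling at a random temperature and online regression on terminal rewards. The algorithm does not know $\gamma$ (Theorem 1). A variant replaces Gibbs sampling by $O(H)$ evaluations of an arbitrary critic (Theorem 3).
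3. **Optimal learning without a critic.** For unique solutions, it suffices that a policy class approximate the solution. The reward itself may be impossible to learn (Theorem 2).
4. **Two separations.** Without resets, the actor–critic can be exponentially slow on the regularized objective. With many solutions, a policy class alone can give only a logarithmic rate (Theorem 5).

**Related work.** Bounds for KL-regularized learning with general reward classes involve the eluder dimension (Zhao et al., 2025) or, for greedy Gibbs sampling, a factor $e^{2/\rho}$ (Wang et al., 2026). Huang et al. (2026) obtain policy optimization guarantees that are polynomial in the base model's coverage coefficient, which here is exponential in the depth. Mousavi-Hosseini and Erdogdu (2026) show that binary outcome rewards can make an exponential cost unavoidable, and that process rewards remove it. Bounded effective horizon gives polynomial guarantees by learning one step at a time (Laidlaw et al., 2024).

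Several of our tools are classical. The reduction to online regression follows Foster and Rakhlin (2020) and Foster et al. (2021); the inequality that makes it work here, Lemma 4, is new. Its proof uses the stopping-time decomposition of Calderón and Zygmund (1952). The critic-free algorithm combines noisy binary search on trees (Emamjomeh-Zadeh et al., 2016), abstaining experts (Freund et al., 1997) and the prefix-mass rule of NS. Our hard family hides tokens as theirs does, but it must be finite, and we analyze it by a different argument.

## 2 Problem Setting

### 2.1 Hierarchical Rewards

A response $y$ is an infinite sequence over a finite alphabet with at least two tokens. Its first $h$ tokens are $y_{\le h}$. We identify a prefix $s$ with the set of responses extending it, and call its one-token extensions its children. The reference policy $\mu$ is any autoregressive model that gives every token probability at least $1/b$ after every prefix. For a function $g$, put $Q_g(s)=\mathbb E_\mu[g\mid s]$.

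Fix $\gamma>1$ and write
$$c_h=(1+h)^{-\gamma},\qquad T_h=\sum_{i\ge h}c_i,\qquad q=1-1/\gamma .$$
Then $T_h\asymp(1+h)c_h=c_h^q$, and we set $T_\infty=0$. Fix $\Lambda\ge1$ and $0<\kappa\le1/T_0$.

**Definition 1 (Hierarchical reward).** Consider a nonempty set of *correct* prefixes, closed under taking prefixes, each of which has a correct child and an incorrect child. Let $a(y)\in\{0,1,\dots,\infty\}$ be the length of the longest correct prefix of $y$. A function $f$ with values in $[-1,1]$ and maximum $G$ is *hierarchical* if, for some such set and some numbers $v(p)$ indexed by correct prefixes, the following hold.

- **(H1) Progress.** If $p'$ is a correct child of $p$, then $\kappa c_{|p|}\le v(p')-v(p)\le\Lambda c_{|p|}$. If $a=a(y)<\infty$, then $|f(y)-v(y_{\le a})|\le\Lambda c_a$.
- **(H2) No progress after a mistake.** On an incorrect prefix $s$, the function $f$ varies by at most $\Lambda c_{|s|}$.
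- **(H3) Gap.** For every $y$, $\ \kappa T_{a(y)}\le G-f(y)\le\Lambda T_{a(y)}$.

A response with $a(y)=\infty$ is a *solution*.

Every reward of NS is hierarchical with a unique solution (Lemma 1). Since $\mu(a\ge h)\le e^{-h/b}$, good responses are exponentially rare under the reference policy.

**Definition 2 (Regular critic).** A function $g$ with values in $[-1,1]$ is *regular* if it is continuous in the product topology and
$$\mathbb E_\mu\bigl[\,|g-Q_g(s)|\ \big|\ s\bigr]\le2b\Lambda c_{|s|}\quad\text{for every prefix }s.$$

Regular functions form a convex set, and this set contains all hierarchical rewards (Lemma 2).

### 2.2 Post-Training as KL-Regularized Reward Maximization

Prompts come from an arbitrary distribution $\nu$ on a countable set. The reference $\mu(\cdot\mid x)$ and the hierarchical reward $f(x,\cdot)$ may both depend on the prompt. We omit $x$ when it is fixed. For $\rho\in[0,1]$, let
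$$J_\rho(P)=\mathbb E_Pf-\rho\,\mathrm{KL}(P\|\mu),\qquad \mathrm{Reg}_\rho(P)=\mathbb E_{x\sim\nu}\bigl[\sup\nolimits_{P'}J_\rho(P')-J_\rho(P)\bigr].$$
The Gibbs policy $P^g_\vartheta$ of $g$ at temperature $\vartheta$ has density $e^{(g-\Phi_g(\vartheta))/\vartheta}$ with respect to $\mu$, where $\Phi_g(\vartheta)=\vartheta\log\mathbb E_\mu e^{g/\vartheta}$.

### 2.3 Learning Protocol

In round $t\le n$, the learner receives an independent prompt $x_t\sim\nu$ and generates one response $Y_t$. It observes $Z_t=f(x_t,Y_t)+\xi_t$, where $\xi_t$ is conditionally mean zero and $\sigma$-sub-Gaussian. After $n$ rounds it outputs a policy $\widehat P$.

Constants $c,C$, and those in $\lesssim$ and $\asymp$, depend only on $\gamma,\kappa,\Lambda,b,\sigma$. Throughout, $1\le D\le n$.

## 3 Gibbs Actor–Critic Attains the Minimax Rates

### 3.1 Algorithm

Let $\mathcal F$ be a finite class of critics that are regular for every prompt. Any finite class of hierarchical rewards qualifies.

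> **Algorithm 1.** Input: $\mathcal F$ and a base temperature $\tau\le1$. Start with uniform weights $w_1$ on $\mathcal F$, and put $\eta=1/(4+4\sigma^2)$. In round $t$:
>
> 1. **Critic.** Set $g_t=\sum_gw_t(g)\,g$.
> 2. **Actor.** Draw $j\in\mathbb Z$ with probability $2^{-|j|}/3$, and draw $Y_t\sim P^{g_t}_{2^j\tau}(\cdot\mid x_t)$.
> 3. **Reset (optional).** With probability $1/2$, draw a geometric $h\ge0$ with mean $\tau^{-1/\gamma}$, and regenerate all but the first $h$ tokens of $Y_t$ from $\mu$.
> 4. **Update.** Set $w_{t+1}(g)\propto w_t(g)\exp(-\eta(g(x_t,Y_t)-Z_t)^2)$.
>
> Return $P^{g_t}_\tau$ for a uniformly random $t\le n$.

### 3.2 Regret Upper Bound

**Theorem 1.** *Suppose that $\log|\mathcal F|\le D$ and that some member of $\mathcal F$ is within $\sqrt{D/n}$ of $f$ in sup norm. Run Algorithm 1 with $\tau=\max\{\rho,\sqrt{D/n}\}$.*

*(a) If $\rho\le\sqrt{D/n}$, then without resets*
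$$\mathbb E\,\mathrm{Reg}_\rho(\widehat P)\lesssim(D/n)^{\frac{\gamma-1}{2\gamma}}.$$

*(b) If $\rho\ge\sqrt{D/n}$ and every prompt has a unique solution, then with resets*
$$\mathbb E\,\mathrm{Reg}_\rho(\widehat P)\lesssim\frac{D}{n\rho^{1+1/\gamma}}.$$

The two bounds agree at $\rho=\sqrt{D/n}$.

The theorem also covers infinite classes, such as Transformers. Suppose a class approximates $f$ within $\varepsilon=\frac14\sqrt{D/n}$ and has a sup-norm $\varepsilon$-cover of size $e^D$. Replace each point of the cover by a regular function within $2\varepsilon$, and discard the point if there is none. The resulting class satisfies the hypothesis.

**Proof sketch.** If a critic $g$ overestimates the value of its own policy, on-policy data expose the error. The difficulty is underestimation, since the policy avoids the responses that $g$ undervalues.

Suppose $\max g=G-\Delta$, and take $\vartheta\asymp\Delta^{1/q}$. At this temperature, each further correct step gains more reward than it loses entropy. The set on which $g$ is accurate must end somewhere, and regularity prevents $g$ from dropping abruptly there. A constant fraction of the Gibbs mass therefore lies on errors of size $\vartheta$ (Lemma 4).

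The random temperature covers every value of $\Delta$ at once. It gives regret $O(\tau^q(1+\mathcal E/\tau^2))$, where $\mathcal E$ is the critic's squared error under the query law. Online regression makes $\mathcal E\lesssim D/n$ on average. In case (b), resets make the query law dominate the optimal policy up to a factor $\rho^{-1/\gamma}$, which removes the additive term $\tau^q$.

## 4 Learning Without a Critic or Without Gibbs Sampling

Both algorithms in this section use one statistic. Let $m=\lceil2^\gamma(2b+3)\Lambda/\kappa\rceil$. For $|s|\ge2m$, let $s^-$ be $s$ without its last $m$ tokens, and put
$$\Gamma(s)=Q_f(s)-Q_f(s^-)-2\Lambda c_{|s^-|}.\tag{1}$$
This is positive if $s$ is correct and negative if $s^-$ is incorrect (Lemma 5). Fix a depth $H\ge2m$.

### 4.1 A Policy Class Suffices

Let $\Pi$ be a finite class of maps from prompts to responses. Weights $w_t$ on $\Pi$ induce, for each prompt, a law $P_t$ on responses. Let $u$ be the longest prefix of length at most $H$ with $P_t(u)>1/2$.

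> **Algorithm 2.** Start with uniform weights. In round $t$:
>
> 1. Draw $h$ uniformly from $\{2m,\dots,H\}$, and put $\ell=\min\{h,|u|\}$.
> 2. Toss a fair coin. If it shows heads and $\ell\ge2m$, set $s=u_{\le\ell}$. Otherwise obtain $s$ by extending $u_{\le(\ell-2m)_+}$ to length $\ell+2m$ under $\mu$.
> 3. Draw a uniform sign $\epsilon$. Generate $Y_t$ from $\mu(\cdot\mid s)$ if $\epsilon=1$, and from $\mu(\cdot\mid s^-)$ otherwise. Put $\widehat\Gamma=2\epsilon Z_t-2\Lambda c_{|s^-|}$.
> 4. With $\alpha(y)=(1-P_t(s^-))\mathbf 1\{y\in s\}-P_t(s)\mathbf 1\{y\notin s^-\}$, set
> $$w_{t+1}(\pi)\propto w_t(\pi)\exp\Bigl(\frac{c_Hc_h}{c_{|s|}}\,\widehat\Gamma\,\alpha(\pi(x_t))\Bigr).$$
>
> Return the policy $\mu(\cdot\mid u)$, computed from $w_t$ for a uniformly random $t\le n$.

**Theorem 2.** *If every prompt has a unique solution, then for every finite $\Pi$, Algorithm 2 satisfies*
$$\mathbb E\,\mathrm{Reg}_\rho(\widehat P)\lesssim\min_{\pi\in\Pi}\mathrm{Reg}_0(\pi)+H^{1-\gamma}+\frac{H^{1+\gamma}\log|\Pi|}{n}+\rho H.$$
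*If $\log|\Pi|\le D$, $\rho\le\sqrt{D/n}$ and $H\asymp(n/D)^{1/(2\gamma)}$, the last three terms are $O\bigl((D/n)^{(\gamma-1)/(2\gamma)}\bigr)$.*

Thus, if a Transformer described by $D$ bits can write the solutions, terminal rewards suffice to learn at this rate. The rewards of different prompts need have no other relation.

The theorem also applies to the $M$ unrelated prompts of NS. Take all maps whose tokens after position $H$ are fixed. Then $\log|\Pi|\lesssim MH$, and the first term is $O(H^{1-\gamma})$. For $n\ge M$ and $\rho\lesssim(n/M)^{-\gamma/(2\gamma+1)}$, choosing $H\asymp(n/M)^{1/(2\gamma+1)}$ gives regret $O((n/M)^{-(\gamma-1)/(2\gamma+1)})$, which matches their lower bound. Their exponent $2\gamma+1$ arises because a table of solutions grows with the depth.

### 4.2 A Polynomial-Time Reduction to Regression

Suppose an online regression oracle predicts values $\widehat Q_t(x,s)$ for prefixes. It is trained by completing a prefix $s_t$ under $\mu$ and observing the terminal reward. Its predictions need not be regular. Say that $s$ *passes* if (1) is positive with $\widehat Q_t$ in place of $Q_f$.

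> **Algorithm 3.** To decode a prompt, let $\mathcal C_{2m}$ be all prefixes of length $2m$, and let $\mathcal C_{2m-1}=\emptyset$. For $i=2m,\dots,H$, stop if no member of $\mathcal C_i$ passes. Otherwise choose a passing $u_i\in\mathcal C_i$, and let $\mathcal C_{i+1}$ be the extensions of $u_i^-$ to length $i+1$. Let $I$ be the last index examined and $u$ the last prefix chosen (empty if there is none).
>
> In round $t$, decode $x_t$, draw $h$ uniformly from $\{2m,\dots,H\}$, and put $i=\min\{h,I\}$. Draw $s$ uniformly from $\mathcal C_i\cup\mathcal C_{i-1}$, and train on $s$ or $s^-$ with equal probability.
>
> Return $\mu(\cdot\mid u)$, decoded with $\widehat Q_t$ for a uniformly random $t\le n$.

**Theorem 3.** *If the oracle guarantees $\sum_t\mathbb E(\widehat Q_t-Q_f)^2(x_t,s_t)\le D$, then*
$$\mathbb E\,\mathrm{Reg}_\rho(\widehat P)\lesssim H^{1-\gamma}+H^{1+\gamma}D/n+\rho H .$$
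*Solutions need not be unique. Each round uses one oracle update and $O(H)$ predictions.*

For example, suppose $Q_f$ is linear in $p$ bounded features, with bounded coefficients. Online ridge regression (Vovk, 2001) has $D=\widetilde O(p)$, and the whole procedure runs in polynomial time.

## 5 Minimax Lower Bound

**Theorem 4.** *Let $\sigma>0$ and $\tau=\max\{\rho,\sqrt{D/n}\}$. There are constants $\tau_0,C>0$ such that the following holds whenever $\tau\le\tau_0$ and $D\ge C\log(1/\tau)$. There are a prompt distribution and a class $\mathcal F$ of hierarchical rewards with unique solutions, with $\log|\mathcal F|\le D$, on which every algorithm satisfies*
$$\max_{f\in\mathcal F}\mathbb E\,\mathrm{Reg}_\rho(\widehat P)\gtrsim\frac{D}{n\tau^{1+1/\gamma}}$$
*under $N(0,\sigma^2)$ noise.*

Under these conditions, the upper and lower bounds agree up to constants.

| Regime | Minimax regret | Attained by |
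|---|---|---|
| $\rho\le\sqrt{D/n}$ | $(D/n)^{(\gamma-1)/(2\gamma)}$ | Algorithm 1 without resets; Algorithms 2 and 3 |
| $\rho\ge\sqrt{D/n}$ | $D/(n\rho^{1+1/\gamma})$ | Algorithm 1 with resets |

**Remark (the two regimes).** In the first regime, the budget limits the depth reached on a typical prompt. In the second, typical prompts are solved as deeply as the regularization requires. A fraction $D/(n\rho^2)$ of the prompts can remain unsolved, and each of them costs $\rho^{1-1/\gamma}$.

## 6 Lower Bounds for Restricted Methods: The Roles of Resets and of the Critic

**Theorem 5.**

*(a) Let $\mu$ be uniform on two tokens and $\kappa\le1/(4\cdot7^\gamma T_0)$. For every small enough $\rho>0$, there is a class of two rewards on one prompt, with a unique solution, that has the following property. Run Algorithm 1 with $\tau=\rho$, no resets and any rule for choosing the sampling temperatures. Then for one of the two rewards,*
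$$\mathbb E\,\mathrm{Reg}_\rho(\widehat P)\gtrsim\rho^{1-1/\gamma}\quad\text{for all }n\le\exp(c\rho^{-1/\gamma}).$$

*(b) Let $\mu$ be uniform on three tokens and $n\ge2$. There are a prompt distribution and a class $\Pi$ with $\log|\Pi|=O(\log n)$ that have the following property. For every algorithm there is a hierarchical reward, solved on every prompt by one member of $\Pi$, for which*
$$\mathbb E\,\mathrm{Reg}_0(\widehat P)\gtrsim(\log n)^{-(\gamma-1)}.$$

NS found an exponential price in $\rho^{-1/\gamma}$ and a logarithmic rate for sampling from the reference policy. Part (a) shows that pure on-policy sampling can pay the same exponential price on the regularized objective. Part (b) identifies what a reward model contributes. When there are many ways to begin correctly, a realizable critic gives a polynomial rate by Theorem 1(a), while a realizable policy class may not.

## 7 Conclusion

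For hierarchical rewards, RL generalizes to unseen prompts at a cost of $H^{2\gamma}$ terminal rewards per bit of the model, and this cost is optimal. Sampling from the current Gibbs policy at a random temperature is enough to attain it.

**Limitations and future work.** Algorithms 1 and 2 are not computationally efficient for general classes, and Algorithm 3 is only as efficient as its oracle. The constants grow at least exponentially with $\Lambda/\kappa$. Theorem 1(b) is optimal over all prompt distributions, but it does not recover the sharper large-budget bound of NS for finitely many equally likely prompts. The model excludes long lines of reasoning that earn credit and then lead nowhere.

## A Common Preliminaries and Tools

**Lemma 1.** *Every reward satisfying the main assumption of NS is hierarchical with a unique solution, with $b=2^d$ and with $\kappa,\Lambda$ depending only on their structural parameters.*

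*Proof.* Take their blocks of $d$ bits as tokens. Their reward is $f=\sum_i\bar c_ih_i$ with $\bar c_i\asymp i^{-\gamma}$. It has nested cells $C_i$ of depths $L_i$, where $1\le L_i-L_{i-1}\lesssim1$. Call the prefixes of the maximizer $y^*$ correct. With $f^{[i]}=\sum_{l\le i}\bar c_lh_l$, their Appendix B.2 proves the following.

1. On $C_{i-1}\setminus C_i$, we have $f=f^{[i]}$ and $G-f\asymp i^{1-\gamma}$.
2. The values $h_i(y^*)$ lie between a positive constant and $1$.
3. The function $f^{[i]}$ varies by at most $3\bar c_i$ on $C_{i-1}$.
4. On $\{a(y)=a\}$, the function $f$ is $\beta$-Hölder with seminorm $O(c_a)$ in the coordinates of the cube $y^*_{\le a}$, for a fixed $\beta>0$.

Fact 1 gives (H3). Start from $v=0$ and spread the gain $\bar c_ih_i(y^*)$ equally over the steps from $L_{i-1}$ to $L_i$. Facts 1–3 then give (H1). By fact 4, on a prefix $s$ that leaves $y^*$ at depth $a$, the function $f$ varies by $O(c_a2^{-\beta(|s|-a)})$. This is $O(c_{|s|})$ because $c_a/c_{|s|}\le(1+|s|-a)^\gamma$, which gives (H2). ∎

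**Lemma 2.** *(i) A hierarchical $f$ is regular, and $|Q_f(p)-v(p)|\le b\Lambda c_{|p|}$ for correct $p$.*

*(ii) If $g$ is regular and $s'$ is a child of $s$, then $|Q_g(s')-Q_g(s)|\le2b^2\Lambda c_{|s|}$. Moreover, there is a constant $C_1$ with $\Phi_g(\vartheta)\ge\max g-C_1\vartheta^q$ for $0<\vartheta\le1$.*

*Proof.* (i) Continuity follows from (H2) and (H3), and incorrect prefixes are covered by (H2). On a correct $p$ of length $h$, (H1) gives $|f-v(p)|\le\Lambda c_h(a-h+1)$. Each step is incorrect with probability at least $1/b$, so $\mathbb E_\mu[a-h+1\mid p]\le b$. Both claims follow.

(ii) The first claim holds because $\mu(s'\mid s)\ge1/b$. Summing it along a maximizer $y$ and using continuity gives $Q_g(y_{\le h})\ge\max g-CT_h$. By Jensen's inequality, $\Phi_g(\vartheta)\ge Q_g(y_{\le h})-\vartheta h\log b$. Take $h=\lfloor\vartheta^{-1/\gamma}\rfloor$. ∎

The next lemma is the standard guarantee for exponential weights.

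**Lemma 3.** *Under the hypothesis of Theorem 1, $\sum_t\mathbb E(g_t-f)^2(x_t,Y_t)\lesssim D$.*

*Proof.* Let $\delta_t(g)=(g-f)(x_t,Y_t)$ and $\ell_t(g)=\delta_t(g)^2-2\delta_t(g)\xi_t$. Put $\Psi_t=|\mathcal F|^{-1}\sum_ge^{-\eta\sum_{r<t}\ell_r(g)}$, whose terms are proportional to $w_t$. Conditionally on the past and on $(x_t,Y_t)$,
$$\mathbb Ee^{-\eta\ell_t(g)}\le e^{-\eta\delta_t(g)^2/2}\le1-\eta\delta_t(g)^2/4 .$$
Two applications of Jensen's inequality give $\mathbb E\log(\Psi_{t+1}/\Psi_t)\le-\frac\eta4\mathbb E(g_t-f)^2(x_t,Y_t)$. Keeping only the member closest to $f$ gives $\mathbb E\log\Psi_{n+1}\ge-D-\eta D$. Since $\Psi_1=1$, summing over $t$ proves the claim. ∎

## B Proof of Theorem 1

Fix a prompt and a regular $g$, and write
$$\Delta=G-\max g,\qquad e(\vartheta)=\mathbb E_{P^g_\vartheta}(f-g)^2 .$$
Since $J_\vartheta(P^g_\vartheta)=\Phi_g(\vartheta)+\mathbb E_{P^g_\vartheta}(f-g)$, Lemma 2 gives
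$$G-J_\vartheta(P^g_\vartheta)\le\Delta+C_1\vartheta^q+\sqrt{e(\vartheta)}\qquad(0<\vartheta\le1).\tag{2}$$

### B.1 A Pessimistic Critic Is Wrong on Its Own Samples

**Lemma 4.** *There are constants $C_0\ge2$ and $c>0$ such that, if $0<\vartheta\le1$ and $C_0\vartheta^q\le\Delta\le2C_0\vartheta^q$, then $e(\vartheta)\ge c\vartheta^2$.*

*Proof.* Put
$$P=P^g_\vartheta,\qquad A=\{|f-g|\le\vartheta\},\qquad B=A^c,\qquad W(S)=\int_Se^{g/\vartheta}d\mu .$$
It suffices to show $P(B)\ge c$, so assume $P(B)\le1/8$. An *exit* is an incorrect child of a correct prefix. The exits partition the responses up to a null set.

*Step 1: where the mass lies.* On $A$, (H3) gives
$$\Lambda T_{a(y)}\ge\Delta-\vartheta\ge(C_0-1)\vartheta^q .$$
Because $T_a\asymp c_a^q$, we can fix $C_0$ so large that
$$\kappa c_{a(y)}\ge\vartheta\log(2b)\qquad(y\in A).\tag{3}$$

The density of $P$ is below $1/e$ where $g<\Phi_g(\vartheta)-\vartheta$. Hence the set $A\cap\{g\ge\Phi_g(\vartheta)-\vartheta\}$ has mass at least $7/8-1/e>1/2$. On this set, (H3) and Lemma 2 give
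$$\kappa T_{a(y)}\le\Delta+C_1\vartheta^q+2\vartheta,$$
so $c_{a(y)}\le R\vartheta$ for a constant $R$.

Call an exit $s$ with parent $p$ *deep* if $c_{|p|}\le R\vartheta$. The part of $A$ in deep exits has mass at least $1/2$. It therefore suffices to prove
$$\sum_{s\text{ deep}}W(A\cap s)\lesssim W(B).\tag{4}$$
By (H1), a deep exit $s$ with parent $p$ satisfies
$$|g-v(p)|\le(\Lambda R+1)\vartheta\quad\text{on }A\cap s.\tag{5}$$

*Step 2: the critic cannot drop abruptly.* Let $s$ be a deep exit with parent $p$, and let $t$ be a prefix equal to or extending $p$. Suppose that $A\cap s\cap t$ and a set $B'\subseteq t$ both have $\mu(\cdot\mid t)$-measure at least $1/(2b^2)$. We claim that
$$W(B')\gtrsim\mu(t)\,e^{v(p)/\vartheta}.\tag{6}$$
By regularity and Markov's inequality, $|g-Q_g(t)|\le8b^3\Lambda R\vartheta$ on $t$, outside a set of conditional measure at most $1/(4b^2)$. Some point of $A\cap s\cap t$ avoids this exceptional set, so (5) gives $Q_g(t)\ge v(p)-C\vartheta$. A part of $B'$ of conditional measure at least $1/(4b^2)$ also avoids it, and there $g\ge v(p)-C'\vartheta$. This proves (6).

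*Step 3: exits on which the critic is mostly wrong.* Let $s$ be deep, with parent $p$, and suppose $\mu(A\mid s)\le1/2$. Consider the minimal prefixes $t$, equal to or extending $s$, that have a child $t'$ with $\mu(A\mid t')>1/2$.

These prefixes are disjoint, and by Lévy's zero–one law they cover $A\cap s$ up to a null set. Each satisfies $\mu(A\mid t)\ge1/(2b)$. By minimality, each also satisfies $\mu(A\mid t)\le1/2$. Apply (6) with $B'=B\cap t$, sum over $t$, and use (5):
$$W(B\cap s)\gtrsim e^{v(p)/\vartheta}\mu(A\cap s)\gtrsim W(A\cap s).$$
Exits are disjoint, so these exits contribute $O(W(B))$ to (4).

*Step 4: exits on which the critic is mostly right.* Call a correct prefix $p$ *marked* if one of its children is a deep exit $s$ with $\mu(A\mid s)>1/2$. Put $\omega(p)=\mu(p)e^{v(p)/\vartheta}$. By (5), the remaining exits contribute $O(\sum_{p\text{ marked}}\omega(p))$ to (4).

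Choose a correct child $p^+$ of every correct $p$. If $p$ is marked, then (3) and (H1) give $\omega(p^+)\ge2\omega(p)$. Also by (3), marked prefixes have bounded length. They therefore split into disjoint finite maximal chains $p,p^+,p^{++},\dots$, and the sum of $\omega$ over a chain is at most twice its last term.

Let $p$ end a chain, and let $s'$ be an incorrect child of $p^+$. This exit is deep and $p^+$ is unmarked, so $\mu(B\mid s')\ge1/2$. Applying (6) with $t=p$ and $B'=B\cap s'$ gives $W(B\cap s')\gtrsim\omega(p)$. Different chains give different exits $s'$. Hence $\sum_{p\text{ marked}}\omega(p)\lesssim W(B)$, which proves (4). ∎

### B.2 Proof of the Small-Regularization Bound

Let $\mathcal E$ be the mean of $(f-g)^2$ under the query law of Algorithm 1 at the fixed prompt, and put $z=\mathcal E/\tau^2$. With or without resets,
$$e(2^j\tau)\le6\cdot2^{|j|}\tau^2z.\tag{7}$$

If $\Delta>0$, take the largest $\vartheta=2^j\tau$ with $C_0\vartheta^q\le\Delta$. Since $\Delta\le2\le C_0$, it satisfies the hypotheses of Lemma 4. Together with (7), the lemma gives $z\gtrsim2^{2j-|j|}$. Since $\Delta\lesssim2^{jq}\tau^q$, treating $j\ge0$ and $j<0$ separately yields
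$$\Delta\le C\tau^q(z+z^{q/3}).\tag{8}$$
This also holds when $\Delta\le0$.

For $\rho\le\tau$ we have $\sup J_\rho\le G$ and $J_\rho\ge J_\tau$. By (2), (7) and (8),
$$\sup J_\rho-J_\rho(P^g_\tau)\lesssim\tau^q(1+z).\tag{9}$$
Apply this with $g=g_t$ at the prompt $x_t$, which is independent of $g_t$, and average over $t$. By Lemma 3, the mean of $z$ is $O(D/(n\tau^2))$. Taking $\tau=\sqrt{D/n}$ proves (a). ∎

### B.3 Proof of the Large-Budget Bound

Now $\tau=\rho$. Let $y^*$ be the solution, and put $K=\rho^{-1/\gamma}$ and $H=\lceil bC_1K\rceil$, so that $T_H\asymp\rho^q$. We show that the regret at the fixed prompt is $O(\rho^qz)$. Averaging as above then proves (b). By (9), we may assume $z\le z_0$ for a small constant $z_0$.

*The optimal policy is dominated by resets along the solution.* Choose a constant $m'\ge m$ with $\Lambda T_{m'}\le\kappa T_m$, where $m$ is as in Section 4. If $a(y)=a<\infty$, then $f\ge f(y)$ on all of $y^*_{\le a+m'}$. For $a<m$, this follows from (H3). For $a\ge m$, it follows from (H1), since the next $m$ steps gain at least $m\kappa2^{-\gamma}c_a\ge2\Lambda c_a$.

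The density of $P^f_\rho$ at $y$ is therefore at most $b^{m'}/\mu(y^*_{\le a})$. By Lemma 2, it is also at most $e^{C_1K}\le1/\mu(y^*_{\le H})$ everywhere. Using the first bound for $a<H$ and the second for $a\ge H$, we get
$$P^f_\rho\le b^{m'}\sum_{h\le H}\mu(\cdot\mid y^*_{\le h}).\tag{10}$$

*The algorithm performs these resets.* Fix a constant $j_0\ge0$ such that $\vartheta_0=2^{-j_0}\rho$ satisfies $C_1\vartheta_0^q\le\kappa T_H/4$. By (7) and (8), we can fix $z_0$ so that $\Delta+\sqrt{e(\vartheta_0)}\le\kappa T_H/4$. Then (2) gives $G-\mathbb E_{P^g_{\vartheta_0}}f\le\kappa T_H/2$. By (H3) and Markov's inequality, $P^g_{\vartheta_0}(y^*_{\le H})\ge1/2$.

The temperature $\vartheta_0$ is drawn with constant probability, and each reset depth $h\le H$ has probability at least $c/K$. By (10), the query law dominates $(c/K)P^f_\rho$. Thus $\mathbb E_{P^f_\rho}(f-g)^2\lesssim K\mathcal E$.

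*From squared error to regret.* Let $p_1,p_2$ be the densities of $P^f_\rho,P^g_\rho$, and put $r=(f-g)/\rho$. The sum of the two KL divergences between these policies is $S=\int r(p_1-p_2)\,d\mu$. Each divergence is at least $\int(\sqrt{p_1}-\sqrt{p_2})^2d\mu$. By Cauchy–Schwarz,
$$S\le\sqrt{S/2}\,\Bigl(2\int r^2(p_1+p_2)\,d\mu\Bigr)^{1/2}.$$
Hence $S\le\int r^2(p_1+p_2)\,d\mu\lesssim Kz$. The regret is $\rho\,\mathrm{KL}(P^g_\rho\|P^f_\rho)\le\rho S\lesssim\rho^qz$. ∎

## C Proofs for Section 4

**Lemma 5.** *Let $|s|\ge2m$. If $s$ is correct, then $\Gamma(s)\ge c_{|s|}$. If $s^-$ is incorrect, then $\Gamma(s)\le-c_{|s|}$. In all cases, $|\Gamma(s)|\lesssim c_{|s|}$.*

*Proof.* Put $i=|s^-|\ge m$, so that $c_{i+l}\ge2^{-\gamma}c_i$ for $l\le m$. For correct $s$, (H1) and Lemma 2(i) give
$$\Gamma(s)\ge(m\kappa2^{-\gamma}-2b\Lambda-2\Lambda)c_i\ge\Lambda c_i .$$
The second claim follows from (H2), and the third from Lemma 2(ii). ∎

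In both proofs below, $k$ is the length of the longest correct prefix of $u$. By (H3), the regret of $\mu(\cdot\mid u)$ at the prompt is at most
$$\Lambda T_k+\rho H\log b.\tag{11}$$

### C.1 Proof of Theorem 2

Condition on the past and on $x_t$, and let $y^*$ be the solution. By uniqueness, $y^*\notin s^-$ means that $s^-$ is incorrect. Lemma 5 therefore gives
$$\Gamma(s)\,\alpha(y^*)\ge c_{|s|}\,|\alpha(y^*)|.\tag{12}$$

*If $h>k+2m$, then $\mathbb E[\,|\alpha(y^*)|\mid h]\ge b^{-4m}/4$.* There are two cases.

- Suppose $k<\ell-2m$. With probability at least $1/2$, we have $s=u_{\le\ell}$. Then $s^-$ is incorrect, so $|\alpha(y^*)|=P_t(s)>1/2$.
- Suppose $k\ge\ell-2m$. Then $\ell<h$, so $\ell=|u|<H$, and $u_{\le(\ell-2m)_+}$ is correct. With probability at least $b^{-4m}/2$, we have $s=y^*_{\le\ell+2m}$. Maximality of $u$ gives $P_t(s^-)\le1/2$, so $\alpha(y^*)\ge1/2$.

*Drift of a comparator.* Fix $\pi\in\Pi$, and put $a^\circ=a(\pi(x_t))$. The step size $\lambda=c_Hc_h/c_{|s|}$ is $O(c_H)$, since $|s|\le h+2m$. The score $\alpha$ lies in $[-1,1]$ and has mean zero under $P_t$. By Hoeffding's lemma, the logarithm of the normalizer in step 4 is at most $\lambda^2\widehat\Gamma^2/2$. Given $h$ and $s$, the estimate $\widehat\Gamma$ has mean $\Gamma(s)$ and bounded second moment. Therefore
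$$\mathbb E\Bigl[\log\frac{w_{t+1}(\pi)}{w_t(\pi)}\ \Big|\ h,s\Bigr]\ge\lambda\,\Gamma(s)\,\alpha(\pi(x_t))-Cc_H^2 .$$

If $h+2m\le a^\circ$, then $\alpha(\pi(x_t))=\alpha(y^*)$, and (12) applies. Otherwise, the first term is at least $-Cc_Hc_h$ by Lemma 5. The drift given $h$ is thus at least
$$c_Hc_h\bigl(c\,\mathbf 1\{h>k+2m\}-C\,\mathbf 1\{h>a^\circ-2m\}\bigr)-Cc_H^2 .$$
Averaging over $h$ and using $Hc_H\lesssim T_H$ bounds the drift below by
$$\frac{c_H}{H}\bigl(cT_k-CT_{a^\circ}-CT_H\bigr).$$

The total increase of $\log w_t(\pi)$ is at most $\log|\Pi|$. By (H3), $\mathbb ET_{a^\circ}\le\mathrm{Reg}_0(\pi)/\kappa$. Hence the average of $\mathbb ET_k$ over rounds is
$$O\Bigl(\mathrm{Reg}_0(\pi)+T_H+\frac{H\log|\Pi|}{nc_H}\Bigr).$$
Now apply (11). ∎

### C.2 Proof of Theorem 3

Call $s$ *misjudged* if it is correct and does not pass, or if it passes while $s^-$ is incorrect. By Lemma 5, the critic then errs by at least $c_{|s|}/2$ at $s$ or at $s^-$.

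We claim that $\mathcal C_i\cup\mathcal C_{i-1}$ contains a misjudged prefix whenever $h>k+2m$.

- Suppose $u_i$ exists. Then $i=h$, and $u_i^-$ is a prefix of $u$ of length $h-m>k$. So $u_i$ is misjudged.
- Suppose no member of $\mathcal C_i$ passes. Any correct member is then misjudged. If there is none, then $i>2m$ and $u_{i-1}^-$ is incorrect. So $u_{i-1}$ is misjudged.

The candidate sets have bounded size. The conditional squared error in the round is therefore at least
$$\frac cH\sum_{k+2m<h\le H}c_h^2\ \ge\ \frac{c_H}H\,(c'T_k-CT_H).$$
Sum over rounds, use the oracle guarantee, and apply (11). ∎

## D Proof of Theorem 4

*The family.* Let $K=\lfloor\theta\tau^{-1/\gamma}\rfloor$, with the constant $\theta$ so small that, for small $\tau_0$,
$$\tfrac34\kappa T_{2K}\ge2C_1\tau^q.\tag{13}$$
Let $L$ be the least even integer that is at least $\max\{128,4\log_2(1+K)\}$. The hypotheses ensure $L\le\min\{K,D\}$. For a small constant $\theta'$, put
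$$M=\lfloor D/L\rfloor,\qquad N=\lceil\theta'\sigma^2/c_K^2\rceil,\qquad\delta=\min\Bigl\{1,\frac{MLN}{64n}\Bigr\}.$$
Since $c_K\asymp\tau$ and $\tau^2\ge D/n$, we have $\delta\gtrsim D/(n\tau^2)$.

There are $M$ hard prompts, each of probability $\delta/M$. One further prompt, with a known reward, has the remaining probability. Name two tokens $0$ and $1$. The solution of a hard prompt $x$ is $0^K\omega_x0^\infty$ with $\omega_x\in\{0,1\}^L$, and its reward is
$$f(x,y)=\kappa\sum_{i<a(y)}c_i .$$
These rewards are hierarchical, and there are $2^{ML}\le e^D$ of them. Draw $\omega$ uniformly.

Fix an algorithm and a hard prompt $x$. Draw $Y\sim\widehat P(\cdot\mid x)$, and append $N$ rounds that query $(x,Y)$ and return no observation. Let $N_j$ count all rounds with prompt $x$ whose response has $a\ge K+j$. Put $p=\Pr(a(Y)\ge K+L/2)$. Then
$$\mathbb EN_0\le n\delta/M+N<LN/32,\qquad\Pr(N_j\ge N)\ge p\quad(j\le L/2).\tag{14}$$

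*Each hidden token needs its own queries.* Fix $j<L/2$. Let $\Pr'$ describe the experiment in which the reward at $x$ is replaced by
$$f'=\kappa\sum_{i<\min\{a,K+j\}}c_i .$$
Stop both experiments at the $N$th round counted by $N_j$, before its observation, or at the end if there is no such round. Under $\Pr'$, the last $L-j$ bits of $\omega_x$ are independent of the transcript and of the other bits.

The two rewards differ only on counted rounds. On such a round, the response matches the next $r\le L-j$ hidden bits with conditional $\Pr'$-probability at most $2^{-r}$. The conditional mean of $(f-f')^2$ is therefore at most
$$c_K^2\sum_{r\ge1}r^22^{-r}+2^{-L/2}T_K^2\lesssim c_K^2 .$$
At most $N-1$ counted rounds are observed. By the chain rule, the joint laws of $\omega$ and the stopped transcript satisfy $\mathrm{KL}(\Pr'\|\Pr)\le C\theta'$. By Pinsker's inequality, we can fix $\theta'$ so that their total variation distance is at most $1/24$.

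If $N_j\ge N$, let $V$ be the fraction of the first $N$ counted rounds that have $a=K+j$. Otherwise let $V=0$. Independence of the next hidden bit gives $\mathbb E'V\ge\frac12\Pr'(N_j\ge N)$. Since $N_j-N_{j+1}\ge NV$,
$$\frac{\mathbb E[N_j-N_{j+1}]}N\ge\frac12\Bigl(p-\frac1{24}\Bigr)-\frac1{24}=\frac p2-\frac1{16}.$$

*Conclusion.* Sum over $0\le j<L/2$ and compare with (14). This gives $p<1/4$. The expected unregularized regret at $x$ is thus at least $\frac34\kappa T_{2K}$.

By Lemma 2, $\sup J_\rho\ge G-C_1\rho^q$, while $J_\rho(P)\le\mathbb E_Pf$ for every $P$. By (13), the expected regularized regret at $x$ is at least $C_1\tau^q$. Averaging over prompts gives Bayes regret at least
$$\delta C_1\tau^q\gtrsim\frac D{n\tau^{1+1/\gamma}}.\qquad∎$$

## E Proof of Theorem 5

### E.1 Without Resets

Put $\varepsilon=1/(2\cdot7^\gamma T_0)$ and $\lambda=\rho\log2$. Let $K\asymp\rho^{-1/\gamma}$ be the largest integer with $\varepsilon K^{-\gamma}\ge\lambda$.

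The solution is $0^\infty$. For $\theta\in[0,1]$, define $f_\theta(y)=v_{a(y)}$ as follows. Set $v_0=0$ and $v_{a+1}-v_a=\varepsilon c_a$ for $a<K$ and for $a\ge7K$. For $0\le i\le6K$, set
$$v_{K+i}=v_K+\lambda i+\frac\lambda2\Bigl[\frac{3\theta}4\bigl(2K-|i-3K|\bigr)_+-\min\{i,K,6K-i\}\Bigr].$$
The increments in this range lie in $[\lambda/2,3\lambda/2]$. Hence every increment lies in $[\kappa c_a,c_a/T_0]$, and $f_\theta$ is hierarchical.

Take $\mathcal F=\{f_0,f_1\}$, with true reward $f_1$. The two functions agree outside $U=\{2K<a<6K\}$. The critic thus equals $g=f_{1/2}$ until a query lands in $U$.

Under $P^g_\vartheta$, the mass of $\{a(y)=a\}$ is proportional to $r_a=2^{-a}e^{v_a/\vartheta}$. For $2K<a<6K$, the values of $g$ satisfy
$$v_a\le v_K+\lambda(a-K)-\lambda K/8 .$$
If $\vartheta\ge2\rho$, this gives $r_a\le2^{-K/2}r_K$. If $\vartheta<2\rho$, it gives $r_a\le2^{-K/16}\max\{r_K,r_{7K}\}$. Hence $P^g_\vartheta(U)\le4K2^{-K/16}$ at every temperature. For $n\le2^{K/16}/(8K)$, the output is therefore $P^g_\rho$ with probability at least $1/2$.

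At $\vartheta=\rho$, the weights of $g$ are at most $r_K$ up to $a=7K$ and then decay geometrically. They sum to $O(Kr_K)$. The weight of $a=4K$ under $f_1$ is $2^{K/4}r_K$. Since $|f_1-g|\lesssim\rho K$,
$$\mathrm{KL}(P^g_\rho\|P^{f_1}_\rho)\ge\frac K4\log2-\log(CK)-CK\,P^g_\rho(U)\gtrsim K$$
for small $\rho$. Multiplying by $\rho$ proves (a). ∎

### E.2 Without a Critic

Let $\nu$ be uniform on $4n$ prompts, and put $K=\lceil\log_2(4n+4)\rceil$. Let $\Pi$ consist of the constant maps $x\mapsto j0^\infty$, for $j\in\{0,1\}^K$.

First draw independent uniform sequences $z_{x,j}\in\{0,1\}^\infty$. At prompt $x$, declare all prefixes of all the responses $jz_{x,j}$ correct, and use the reward $\kappa\sum_{i<a(y)}c_i$. The third token is always incorrect, so this reward is hierarchical. Call it the null reward.

The true reward is obtained by drawing an independent uniform $j^*$ and replacing $z_{x,j^*}$ by $0^\infty$ for every $x$. One member of $\Pi$ then solves every prompt.

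Consider the $n$ queries and one response from $\widehat P$ at a test prompt drawn from $\nu$. Couple the null and true experiments. They agree unless one of these $n+1$ responses begins with $j^*$, which has probability at most $(n+1)2^{-K}\le1/4$.

In the null experiment, the test prompt is unseen with probability at least $3/4$. Given this, the test response has $a\le K$ with probability at least $1/2$. In the true experiment, therefore, $a\le K$ with probability at least $3/8-1/4=1/8$. The Bayes regret is at least $\kappa T_K/8\gtrsim(\log n)^{-(\gamma-1)}$. ∎
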